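# Risk Tiers for Unified Screening: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening guideline typically places a patient in a tier and gives each disease a risk threshold for that tier. The optimal unified referral decision of Narter et al. (2025) instead depends on the entire risk vector, and they characterize it only for two diseases. We determine, up to universal constants, the worst-case expected survival lost in their model by using $K$ tiers under the same expected budget. For a horizon $T$ and an unrestricted number of diseases, the loss is of order $Tk^{-4}K^{-2/k}$, where $k=\min\{T-1,1+\lfloor\log_2K\rfloor\}$. For long horizons this is $T/\log^4(2K)$. The upper bound uses constant thresholds within tiers and a randomized tier assignment. The lower bound holds even for independent uniform risks. Hence, for small $\varepsilon$, guaranteeing a loss of at most $\varepsilon T$ on all instances takes $\exp(\Theta(\varepsilon^{-1/4}))$ tiers. Allowing correlated risks, we also determine the logarithm of the required number of tiers, up to constants, for each number of diseases. If diagnosis may postpone an adverse event rather than remove it, the long-horizon exponent falls from four to two.

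## 1. Introduction

Whether a patient benefits from screening for one disease depends on whether the patient survives the others. Narter et al. (2025) formalize this as a referral problem: given a patient's disease risks, choose which existing screening programs to activate, subject to a population budget. For two diseases, under conditions they check numerically, each activation threshold is a curve in the other disease's risk. They leave the general case open and expect the number of decision boundaries to grow combinatorially. This matters because their reason for studying referral is that guidelines should be simple enough to adopt.

For instance, consider two patients with about the same life expectancy. The first has an even chance of dying soon and is otherwise healthy. The second will almost certainly die halfway through the horizon. Screening for a late-onset disease can help the first patient but not the second. A guideline therefore needs to convey when competing risks act, as well as how large they are. The question is how much it needs to convey.

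In this paper, we measure a guideline by its number of tiers. The tier may depend on all of a patient's risks, but each program sees only the tier and the risk of its own disease. One tier gives independent screening, and $2^N$ tiers give every referral decision for $N$ diseases. We prove three worst-case results about the range in between, with loss measured in expected survival over a horizon $T$.

- **The trade-off (Theorem 4.4).** With $N$ unrestricted and randomized tier assignment allowed, the loss with $K$ tiers is $\Theta(Tk^{-4}K^{-2/k})$, where $k=\min\{T-1,1+\lfloor\log_2K\rfloor\}$. A $K\times N$ table of thresholds achieves this rate. No other rules within tiers improve it, even for independent uniform risks.
- **A given number of diseases (Theorem 4.5).** For small $\varepsilon$ and arbitrary risk distributions, a loss of at most $\varepsilon T$ takes a tier label of $\Theta(\min\{N,\,T\log(1+\varepsilon^{-1/4}/T)\})$ bits.
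- **Cure versus postponement (Theorem 4.6).** The fourth power relies on timely diagnosis removing the adverse event. For general screening effects with positive survival curves, the loss over long horizons is $\Theta(T/\log^2(2K))$. Postponing events already forces this rate.

Combinatorial growth is thus unavoidable for exact optimality, but it stops at any fixed accuracy. On the other hand, when $N$ and $T$ are unrestricted, no number of tiers polynomial in $1/\varepsilon$ recovers the benefit of unified screening to within $\varepsilon T$ on all instances.

## 2. Related Work

On the medical side, competing risks are often summarized by life expectancy (Walter & Covinsky, 2001) or by a few ordered comorbidity levels (Lansdorp-Vogelaar et al., 2014). Hajjar & Alagoz (2023) personalize screening for one disease in the presence of a chronic condition. The closest work is Narter et al. (2025), from which we take the model, its product formula and monotonicity properties, and the Lagrangian viewpoint. They compare unified and independent screening numerically and do not consider intermediate classes.

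A tier is a message from a fully informed coordinator to locally informed agents. Its length is therefore a coordination complexity in the sense of Cummings et al. (2016). For linearly separable convex programs, they broadcast rounded dual prices, one per coupling constraint, and they prove lower bounds for matching. We borrow the idea of broadcasting prices. Their theorem does not cover our nonconcave objective, and rounding one price per period would give a message that grows with the horizon. Essaidi (2026) studies complementary resources with Leontief welfare and counts the bits that each agency sends to a clearing rule.

Losses of order $K^{-2}$ from $K$ service classes appear in Wilson (1989), and losses of order $K^{-2/d}$ in dimension $d$ appear in Bergemann et al. (2012). Our rate has this form for a fixed horizon. The main contribution is the rate that holds uniformly in the horizon and the number of diseases. Table 1 summarizes the comparison.

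**Table 1: Comparison of related works.**

| Reference | Competing risks | Number of programs or agents | Limited messages | Lower bound on messages |
|---|---|---|---|---|
| Narter et al. (2025) | Yes | Two, for the characterization | No | No |
| Cummings et al. (2016) | No | Any | Yes | For matching |
| Essaidi (2026) | No | Any | Yes | For agencies' reports |
| This work | Yes | Any | Yes | Tight in $N$, $T$ and $\varepsilon$ |

Our proofs use the metric entropy of convex functions (Bronshtein, 1976) and of monotone functions (van der Vaart & Wellner, 1996). They also use the Shannon lower bound and Fano's inequality (Cover & Thomas, 2006), and the augmented indexing argument (Miltersen et al., 1998). The intuition behind Lemma 4.2, that optimality limits how many decisions can be nearly tied, resembles the Coulomb gap argument of Efros & Shklovskii (1975).

## 3. Problem Formulation

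### 3.1. The Referral Problem

**Diseases and Programs.** We use problem (2) of Narter et al. (2025) with their programs (3)–(4), and write $T\ge2$ for their horizon $T_0$. A patient has a risk vector $X\in[0,1]^N$ with a known distribution. Given $X=x$, the diseases and their tests are independent across $n$, and disease $n$ is present with probability $x_n$. If present, it causes an adverse event at a time $T_n\in\mathbb N_+$ with distribution function $F_n$, unless it is diagnosed earlier.

An activated program samples on a fixed schedule starting at time $0$, at cost $c_n$ per sample. It diagnoses when the posterior probability reaches a level $\gamma_n$, which is set to meet the false positive limit. As in their Appendix B, at least one sample precedes any diagnosis, and a sample taken before $T_n$ can give a timely diagnosis. As in their problem (2), every sample is charged.

**Survival and Cost.** Let $d_n(t,x_n)$ be the probability, under screening, that $T_n\le t$ and disease $n$ is diagnosed in time. Put
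$$s_n(t,x_n)=1-x_nF_n(t),\qquad u_n(t,x_n)=s_n(t,x_n)+d_n(t,x_n).$$
Both are non-increasing in $t$ and equal $1$ at $t=0$. Let $m_n(x_n)$ be the expected cost of program $n$. By their Lemmas B.1 and B.3, activating $A\subseteq[N]$ gives the survival curve, expected survival and cost
$$S_A(t,x)=\prod_{n\in A}u_n(t,x_n)\prod_{n\notin A}s_n(t,x_n),\quad r_A(x)=\sum_{t=0}^{T-1}S_A(t,x),\quad m_A(x)=\sum_{n\in A}m_n(x_n).\tag{1}$$
Their Lemmas B.4 and B.6 show that $d_n$ is non-decreasing and $m_n$ is non-increasing in $x_n$. We use these two facts only to show that our rules are thresholds.

**Objective.** For a budget $B>0$, let $V^*$ be the optimal value of $\mathbb E[r_A(X)]$ subject to $\mathbb E[m_A(X)]\le B$. The set $A$ may be any randomized function of $X$. An *instance* consists of the risk distribution, diseases, programs, horizon and budget.

### 3.2. Tiered Guidelines

A *$K$-tier guideline* consists of a possibly randomized assignment of each $x$ to a tier $a\in[K]$, and measurable rules $\rho_{a,n}:[0,1]\to\{0,1\}$. It activates
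$$\hat A=\{n:\rho_{a,n}(x_n)=1\}.$$
It is a *threshold guideline* if every $\rho_{a,n}$ is non-decreasing. Both the assignment and the rules may be tailored to the instance.

Let $V_K$ be the supremum of expected survival over $K$-tier guidelines with expected cost at most $B$. Then $V_1$ is the value of independent screening with the best division of the budget, and $V_{2^N}=V^*$. The worst-case loss, as a fraction of the horizon, is
$$\mathcal E(K,T,N)=\sup\frac{V^*-V_K}{T},\qquad \mathcal E(K,T)=\sup_N\mathcal E(K,T,N).$$
The first supremum is over instances with horizon $T$ and at most $N$ diseases. All implied constants below are universal.

## 4. The Optimal Number of Tiers

For a price $\lambda\ge0$, define
$$\kappa_A(x)=r_A(x)/T-\lambda m_A(x),$$
and let $A^*(x)$ be a maximizer, with ties broken in a fixed order. The *regret* of a guideline at price $\lambda$ is $\mathbb E[\kappa_{A^*}(X)-\kappa_{\hat A}(X)]$. It is defined whether or not the guideline meets the budget. The first lemma relates regret to loss. Proofs are in the appendices.

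**Lemma 4.1.** *(i) Suppose that for every $\lambda\ge0$ some $K$-tier guideline has regret at most $\eta$. Then $V^*-V_{2K}\le\eta T$, and mixtures of two of these guidelines suffice.*

*(ii) Suppose that all $m_n$ are positive and every $K$-tier guideline has regret at least $\eta>0$ at $\lambda=1$. Then $V^*-V_K\ge\eta T$ for some budget $B>0$.*

The tier will describe the patient's *residual life profile* under the optimal action:
$$L_x(t)=\frac1T\sum_{t'=t}^{T-1}S_{A^*(x)}(t',x),\qquad t\in[T].$$
Let $z_n=d_n/u_n$, with $z_n=1$ when $u_n=0$, so that $s_n=u_n(1-z_n)$. The function $z_n$ takes values in $[0,1]$ and is non-decreasing in both $t$ and $x_n$. Put $\phi(z)=z+z^2/2$. Given a non-increasing reference profile $\tilde L$ with $\tilde L(T)=0$, consider the rule
$$\text{activate }n\iff\sum_{t=1}^{T-1}\big(\tilde L(t)-\tilde L(t+1)\big)\,\phi\big(z_n(t,x_n)\big)>\lambda m_n(x_n).\tag{2}$$
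The left side is non-decreasing in $x_n$ and the right side is non-increasing. Hence (2) is a threshold rule.

**Lemma 4.2.** *If $0\le L_x(t)^{1/4}-\tilde L(t)^{1/4}\le\delta$ for all $t$, then the set $\hat A$ chosen by (2) satisfies $\hat A\subseteq A^*(x)$ and $\kappa_{A^*}(x)-\kappa_{\hat A}(x)\le21\delta^2$.*

The regret is quadratic in the error, with no margin assumption. Intuitively, programs reinforce one another. If many programs of negligible net value are dropped together, each one dropped lowers the value of the rest, so the total damage stays small.

Next, we count profiles. Let $\mathcal L_T$ be the set of sequences $L(t)=\frac1T\sum_{t'=t}^{T-1}S(t')$, $t\in[T]$, with $1\ge S(1)\ge\dots\ge S(T-1)\ge0$. Define
$$k(K,T)=\min\{T-1,\;1+\lfloor\log_2K\rfloor\}.$$

**Lemma 4.3.** *For every $K\ge1$, the set $\mathcal L_T$ has a partition into at most $K$ Borel cells such that any $L,L'$ in one cell satisfy*
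$$\max_t|L(t)^{1/4}-L'(t)^{1/4}|=O(k^{-2}K^{-1/k}),\qquad k=k(K,T).$$

These lemmas give the upper bound in our main result. The lower bound comes from Section 5.

**Theorem 4.4.** *There are constants $c,C>0$ such that for all $K\ge1$ and $T\ge2$, with $k=k(K,T)$,*
$$c\,k^{-4}K^{-2/k}\;\le\;\mathcal E(K,T)\;\le\;C\,k^{-4}K^{-2/k}.$$
*The upper bound holds with threshold guidelines. The lower bound holds with $X$ uniform on $[0,1]^N$, for a suitable $N$ depending on $K$ and $T$.*

The rate is $\log^{-4}(2K)$ when $\log_2K<T-1$, and $T^{-4}K^{-2/(T-1)}$ otherwise. To include the number of diseases, let $K^*(\varepsilon,T,N)$ be the least $K$ with $\mathcal E(K,T,N)\le\varepsilon$.

**Theorem 4.5.** *There is $\varepsilon_0>0$ such that for all $N\ge2$, $T\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log_2K^*(\varepsilon,T,N)=\Theta\Big(\min\Big\{N,\;T\log_2\Big(1+\frac{\varepsilon^{-1/4}}{T}\Big)\Big\}\Big).$$

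The lower bound here uses correlated risks. When $N,T\ge\varepsilon^{-1/4}$, the theorem gives $K^*=\exp(\Theta(\varepsilon^{-1/4}))$. Exact optimality can require $2^{\Omega(N)}$ tiers even when $T=2$.

Finally, we ask which feature of the model produces the fourth power. In a *general-effect instance*, (1) holds with arbitrary measurable $s_n,u_n\in(0,1]$ that are non-increasing in $t$, and with bounded costs $m_n\ge0$. This permits screening harms and temporary benefits.

**Theorem 4.6.** *If $T\ge2\log_2K+2$, then the supremum of $(V^*-V_K)/T$ over general-effect instances, with any number of diseases, is $\Theta(\log^{-2}(2K))$. The lower bound holds when the only change to Section 3.1 is that timely diagnosis postpones the adverse event by a fixed time.*

## 5. Hard Populations

### 5.1. Setup

Fix an integer $1\le k\le T-1$ and the price $\lambda=1$. Put
$$h=\frac1T\Big\lfloor\frac{T-1}{k}\Big\rfloor\in\Big[\frac1{4k},\frac1k\Big],\qquad\tau_j=T-(k+1-j)hT\quad(j\in[k+1]).$$
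The integers $1\le\tau_1<\dots<\tau_{k+1}=T$ delimit $k$ blocks $[\tau_j,\tau_{j+1})$, each of length $hT$.

Every program takes one binary sample at time $0$, so $m_n=c_n$. The sample is positive with probability $1$ if the disease is present and $\beta$ otherwise. With $\gamma_n=1/2$, a present disease is always diagnosed in time when $x_n\ge\beta$. The false positive rate is at most $\beta$, which may be taken arbitrarily small.

Each block has one *background disease* with screening cost $1$. Since $r_A/T\in[0,1]$, removing all background diseases from $A$ never lowers $\kappa_A$. When bounding regret, we may therefore assume they are never screened. The other diseases are *probes*. The background determines the survival curve, and the probes make an inaccurate description of that curve costly.

**Population I: Uniform Risks.** All risks are independent and uniform on $[0,1]$, and $\beta\le1/5$. If present, background disease $j$ has its event at $\tau_j$ with probability $1/(2k)$. Block $j$ also has $Q\ge2$ probes. If present, each has its event at $\tau_j$ with probability $1/(kQ)$. Otherwise these events occur at time $T$, where they do not affect $r_A$. Each probe of block $j$ costs $\theta_j/(kQ)$, where
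$$\theta_j=(k+1-j)h/5.$$

**Population II: Few Diseases.** Fix an integer $b\ge1$. A patient is generated from independent uniform signs $\sigma_{jl}$, $j\in[k]$, $l\in[b]$. Let
$$\Delta=\frac h{4k},\qquad e_j=\Delta\sum_{l=1}^b\sigma_{jl}3^{-l},\qquad P_j=1-\frac j{2k}+\frac{e_j-e_{j+1}}h,$$
with $e_{k+1}=0$ and $P_0=1$. Since $|e_j|\le\Delta/2$, we have $1\ge P_1\ge\dots\ge P_k\ge1/4$. Background disease $j$ has risk $1-P_j/P_{j-1}$ and event time $\tau_j$. Set
$$L_j^0=h\sum_{i=j}^k\Big(1-\frac i{2k}\Big),\quad\theta_{jl}=L_j^0+\Delta\sum_{l'<l}\sigma_{jl'}3^{-l'},\quad\eta=\frac{\Delta3^{-b}}4,\quad\mu=\frac{\eta}{2kb}.$$
Probe $(j,l)$ has event time $\tau_j$, cost $\mu L_j^0$ and risk $x_{jl}=\mu L_j^0/\theta_{jl}$. We have $|\theta_{jl}-L_j^0|\le h/8\le L_j^0/4$, so $x_{jl}\in[\mu/2,2\mu]$. Take $\beta\le\mu/2$. There are $k(b+1)$ diseases.

**Population III: Postponement.** A patient is generated from independent uniform signs $\sigma_1,\dots,\sigma_k$. Let $P_0=1$ and $P_j=1-j/(2k)+\sigma_j/(4k)$, and define the background from $P$ as in Population II. Probe $j$ has risk $\mu=1/(2k)$, event time $\tau_j$ and cost $h\mu(1-\mu)^{j-1}(1-j/(2k))$. Take $\beta\le\mu$. Timely diagnosis postpones an event by $hT$.

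### 5.2. Results

**Proposition 5.1.** *In Population I, every $K$-tier guideline has regret at least*
$$2\cdot10^{-9}\,k^{-4}K^{-2/k}-\frac1Q-\sqrt{\frac{2\ln(2K)}Q}.$$

**Proposition 5.2.** *In Population II:*

*(i) Every guideline with $K\le2^{kb/2}$ tiers has regret at least $6\cdot10^{-6}\,k^{-4}9^{-b}$.*

*(ii) If $k=2$ and $b=1$, every guideline with $\rho_{1,n}\le\dots\le\rho_{K,n}$ for all $n$ has regret at least $5\cdot10^{-8}$, regardless of $K$.*

**Proposition 5.3.** *In Population III, every guideline with $K\le2^{k/2}$ tiers has regret at least $1/(640k^2)$.*

Part (ii) of Proposition 5.2 concerns guidelines that rank patients on one scale and screen the higher ranks more. With four diseases and $T\ge3$, refining such a scale need not approach the unified optimum.

## 6. Conclusion, Limitations, Future Research

For any number of diseases, the optimal referral decision is approximated by a table of constant thresholds whose number of rows depends only on the accuracy. We determined the worst-case loss of such tables up to constants and showed that arbitrary rules within tiers cannot improve the rate.

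The results concern worst-case additive loss, and our upper and lower constants are far apart. They do not say how many tiers a particular clinical population needs. The hard populations are synthetic, with concentrated event times and nearly perfect tests. We also do not restrict the complexity of the tier assignment. This strengthens the lower bounds, but the upper bound still requires solving for $A^*(x)$. Two open questions are the dependence on $N$ for independent risks, and the rate when each disease offers several screening schedules.

## Impact Statement

This work is theoretical and makes no clinical recommendation. The guidelines we construct maximize average survival and can deny screening to patients with high competing risks. Any application would need to address the resulting questions of equity.

## A. Proofs of the Statements in Section 4

### A.1. Proof of Lemma 4.1

The argument uses only $r_A/T\in[0,1]$, $m_A\ge0$ and $m_\emptyset=0$, so it also covers general-effect instances.

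(i) Let $TW_\lambda$ and $M_\lambda$ be the expected survival and cost of the guideline for price $\lambda$. Weak duality gives $V^*/T\le\mathbb E[\kappa_{A^*}]+\lambda B$. Hence
$$W_\lambda\ge V^*/T-\eta+\lambda(M_\lambda-B).\tag{3}$$
If $M_0\le B$, the guideline for $\lambda=0$ suffices. Assume $M_0>B$.

Comparison with $A=\emptyset$ gives $W_\lambda-\lambda M_\lambda\ge-\eta$. Thus $M_\lambda\le(1+\eta)/\lambda\le B$ for large $\lambda$. Bisection now gives arbitrarily close prices $\lambda<\lambda'$ with $M_\lambda>B\ge M_{\lambda'}$.

Use these two guidelines with probabilities $p$ and $1-p$, chosen so that the expected cost is $B$. The mixture has $2K$ tiers. By (3), its expected survival divided by $T$ is at least
$$V^*/T-\eta-(\lambda'-\lambda)(1-p)(B-M_{\lambda'})\ge V^*/T-\eta-(\lambda'-\lambda)B.$$
Let $\lambda'-\lambda\to0$.

(ii) Take $B=\mathbb E[m_{A^*}(X)]$. This is positive, since otherwise screening nobody would have zero regret. Then $V^*/T\ge\mathbb E[\kappa_{A^*}]+B$, while every feasible guideline satisfies $\mathbb E[r_{\hat A}]/T\le\mathbb E[\kappa_{\hat A}]+B$. Subtracting proves the claim. ∎

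### A.2. Proof of Lemma 4.2

Fix $x$ and write $S=S_{A^*}$ and $L=L_x$. Sums run over $t\in[T-1]$; the time $t=0$ contributes equally to all actions. Put
$$p(t)=L(t)-L(t+1)=\frac{S(t)}T,\quad w(t)=\tilde L(t)-\tilde L(t+1),\quad q(t)=L(t)^{3/4}-L(t+1)^{3/4}.$$
All three are non-negative. The hypothesis implies $0\le L-\tilde L\le4\delta L^{3/4}$.

Let $f$ be non-negative and non-decreasing on $[T-1]$, and set $f(0)=0$. If $G(T)=0$, summation by parts gives
$$\sum_t(G(t)-G(t+1))f(t)=\sum_tG(t)(f(t)-f(t-1)),$$
which is monotone in $G$. Therefore
$$0\le\sum(p-w)f\le4\delta\sum qf.\tag{4}$$

**Proof of $\hat A\subseteq A^*$.** Let $n\notin A^*$ and $S^+=S_{A^*\cup\{n\}}$, so that $S=S^+(1-z_n)$. Optimality of $A^*$, the inequality $(1-z)\phi(z)\le z$, and (4) give, in turn,
$$\lambda m_n\ge\frac1T\sum S^+z_n\ge\sum p\,\phi(z_n)\ge\sum w\,\phi(z_n).$$
Thus (2) does not activate $n$.

**Proof of the regret bound.** Let $D=A^*\setminus\hat A$ and $z=1-\prod_{n\in D}(1-z_n)$. Then $z\in[0,1]$ is non-decreasing in $t$, and $S_{\hat A}=S(1-z)$. For $y,y'\in[0,1]$,
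$$\phi(y)+\phi(y')-\phi(y+y'-yy')=yy'(y+y'-yy'/2)\ge0.$$
By induction, $\sum_{n\in D}\phi(z_n)\ge\phi(z)$. Since (2) rejects every $n\in D$, it follows that $\lambda m_D\ge\sum w\,\phi(z)$. Using (4) and $\phi(z)\le3z/2$,
$$
\begin{aligned}
\kappa_{A^*}-\kappa_{\hat A}&=\sum pz-\lambda m_D\le\sum(p-w)\phi(z)-\frac12\sum pz^2\\
&\le\sum\Big(6\delta qz-\frac12pz^2\Big)\le18\delta^2\sum_{t:\,p(t)>0}\frac{q(t)^2}{p(t)}.
\end{aligned}
$$
The last step maximizes each term over $z$ and uses that $q(t)=0$ when $p(t)=0$. By Cauchy–Schwarz,
$$q(t)^2=\Big(\int_{L(t+1)}^{L(t)}\tfrac34v^{-1/4}dv\Big)^2\le p(t)\int_{L(t+1)}^{L(t)}\tfrac9{16}v^{-1/2}dv.$$
These integrals sum to at most $9/8$, and $18\cdot9/8<21$. ∎

### A.3. Proof of Lemma 4.3

We use the following result of Bronshtein (1976). There is a constant $C_0$ such that, for every $\eta>0$, the convex $1$-Lipschitz functions $[0,1]\to[0,1]$ can be covered by at most $2^{C_0\eta^{-1/2}}$ sets of supremum-norm diameter at most $\eta$.

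**Step 1: A bound independent of $T$.** Fix $\delta\in(0,1/2]$. Given $L\in\mathcal L_T$ with curve $S$, set $S(0)=1$, $\bar S(v)=S(\lfloor Tv\rfloor)$ for $v\in[0,1)$, and $f(v)=\int_v^1\bar S$. Then $f$ is convex, non-increasing and $1$-Lipschitz. Also $f\le\bar S$ and $f(t/T)=L(t)$.

Let $M=\lceil\delta^{-4}\rceil$, $J=\lceil4\log_2(1/\delta)\rceil$ and $G=\{0,1/M,\dots,(M-1)/M\}$. For $0\le i\le j\le J$, define
$$G_{ij}=\{v\in G:\;2^{-i-1}<\bar S(v)\le2^{-i},\;\;2^{-j-1}<f(v)\le2^{-j}\}.$$
Each $G_{ij}$ is a possibly empty run of consecutive grid points. Since $f\le\bar S$, a grid point in no run has $f\le2^{-J-1}\le\delta^4$. Recording all runs takes $O(\log^3(1/\delta))$ bits.

Let $v_0\le v_1$ be the endpoints of a nonempty run $G_{ij}$. Then
$$(v_1-v_0)2^{-i-1}\le f(v_0)-f(v_1)\le2^{-j-1}.$$
Hence $y\mapsto2^jf(v_0+y(v_1-v_0))$ is a convex $1$-Lipschitz function $[0,1]\to[0,1]$. Record a set containing it in Bronshtein's cover with $\eta=\delta2^{j/4}$. The total number of bits recorded is
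$$O(\log^3(1/\delta))+C_0\delta^{-1/2}\sum_{j\ge0}(j+1)2^{-j/8}=O(\delta^{-1/2}).$$

Suppose $f$ and $g$ have the same record. On $G_{ij}$, both exceed $2^{-j-1}$ and they differ by at most $\delta2^{-3j/4}$. Thus
$$|f^{1/4}-g^{1/4}|\le\tfrac14\,2^{3(j+1)/4}\,\delta\,2^{-3j/4}\le\delta.$$
At the other grid points, both fourth roots lie in $[0,\delta]$. Moving the argument by at most $1/M$ changes a fourth root by at most $M^{-1/4}\le\delta$. So $|f^{1/4}-g^{1/4}|\le3\delta$ everywhere.

It follows that, for every $K\ge1$, the set $\mathcal L_T$ is covered by $K$ sets of diameter $O(\log^{-2}(2K))$ in fourth-root coordinates. For bounded $K$, a single set suffices.

**Step 2: Refinement.** If $k=1+\lfloor\log_2K\rfloor$, then $K^{-1/k}\ge1/2$ and Step 1 gives the bound. Otherwise $k=T-1$ and $K\ge2^k$. Apply Step 1 with $2^k$ sets. In fourth-root coordinates, each lies in a $k$-dimensional cube of side $O(k^{-2})$. Divide each side into $\lfloor K^{1/k}/2\rfloor\ge K^{1/k}/4$ equal parts. This gives at most $K$ sets of diameter $O(k^{-2}K^{-1/k})$.

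In both cases, taking closures and then successive differences turns the cover into a Borel partition. ∎

### A.4. Proof of Theorem 4.4

**Upper bound.** The case $K=1$ follows from $\mathcal E\le1$. For $K\ge2$, apply Lemma 4.3 with $K'=\lfloor K/2\rfloor$ cells. We have $K'\ge K/3$ and $k/2\le k(K',T)\le k$, so the cells have diameter at most $\delta=O(k^{-2}K^{-1/k})$.

For each cell, let $\tilde L$ be the pointwise infimum of its profiles. It is non-increasing, vanishes at $T$, and satisfies $0\le L^{1/4}-\tilde L^{1/4}\le\delta$ throughout the cell. Given $\lambda$, assign $x$ to the cell containing $L_x$ and apply (2). By Lemma 4.2, this threshold guideline has regret at most $21\delta^2$. Lemma 4.1(i) finishes the proof, since a mixture of threshold guidelines is a threshold guideline.

**Lower bound.** Take Population I with $k=k(K,T)$. Choose $Q$ so large that the two error terms in Proposition 5.1 total at most $10^{-9}k^{-4}K^{-2/k}$, and apply Lemma 4.1(ii). ∎

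### A.5. Proof of Theorem 4.5

Let $\psi(y)=T\log_2(1+y/T)$. This function is increasing and concave with $\psi(0)=0$. Multiplying its argument by a constant therefore changes it by at most a constant factor.

**Upper bound.** Always $K^*\le2^N$. Let $y=(C/\varepsilon)^{1/4}\ge1$, where $C\ge1$ is the constant of Theorem 4.4.

If $y\le T-1$, take $K=2^{\lceil y\rceil}$. Then $k(K,T)\ge y$, so $\mathcal E\le\varepsilon$. Also $\log_2K\le2y\le2\psi(y)$.

If $y>T-1$, take $K=\lceil2(y/(T-1))^2\rceil^{T-1}$. Then $k(K,T)=T-1$ and $\mathcal E\le Cy^{-4}=\varepsilon$. Also $\log_2K\le T\log_2(12(y/T)^2)\le4\psi(y)$.

**Lower bound.** Let $\varepsilon_0=6\cdot10^{-7}$ and now put $y=(\varepsilon_0/\varepsilon)^{1/4}\ge1$. Take Population II with
$$k=\min\{T-1,\lfloor y\rfloor,\lfloor N/2\rfloor\},\qquad b=\min\{\lfloor N/k\rfloor-1,\;1+\lfloor2\log_3(y/k)\rfloor\}.$$
Then $k,b\ge1$, there are at most $N$ diseases, and $k^49^b\le9y^4$. By Proposition 5.2(i) and Lemma 4.1(ii), $\mathcal E(K,T,N)\ge10\varepsilon/9$ whenever $K\le2^{kb/2}$. Hence $\log_2K^*>kb/2$. There are three cases.

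- If $k=\lfloor N/2\rfloor$ or $b=\lfloor N/k\rfloor-1$, then $kb\ge N/3$.
- If $k=\lfloor y\rfloor$, then $kb\ge y/2\ge\psi(y)/4$.
- Otherwise $k=T-1$ and $b\ge\max\{1,\log_2(y/k)\}\ge\frac12\log_2(1+y/k)$, so $kb\ge\psi(y)/4$. ∎

### A.6. Proof of Theorem 4.6

**Lower bound.** Apply Proposition 5.3 with $k=1+\lfloor2\log_2K\rfloor\le T-1$, and then Lemma 4.1(ii).

**Upper bound.** We may assume $K\ge2$. Theorem 2.7.5 of van der Vaart & Wellner (1996) states that, for any probability measure on $\mathbb R$, the monotone functions $\mathbb R\to[0,1]$ are covered by $\exp(O(1/\delta))$ brackets of $L^2$-width at most $\delta$. Apply it to the uniform measure on $\{0,\dots,T-1\}$, with $\lfloor K/2\rfloor$ brackets and $\delta=O(1/\log(2K))$.

Fix $\lambda$ and $x$, and write $S=S_{A^*}$. Assign $x$ to the first bracket containing $\sqrt S$. Let $w$ be the square of the positive part of that bracket's lower function. With sums over $0\le t<T$,
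$$0\le w\le S,\qquad\frac1T\sum(\sqrt S-\sqrt w)^2\le\delta^2.$$

Put $g_n=\ln(u_n/s_n)$, and activate $n$ exactly when $\frac1T\sum wg_n>\lambda m_n$. Let $g=\sum_{n\in\hat A}g_n-\sum_{n\in A^*}g_n$, so that $S_{\hat A}=Se^g$. The rule ensures $\lambda(m_{\hat A}-m_{A^*})\le\frac1T\sum wg$. Maximizing each term over $g$ gives
$$\kappa_{A^*}-\kappa_{\hat A}\le\frac1T\sum\big(S(1-e^g)+wg\big)\le\frac1T\sum S\,(1-y^2+2y^2\ln y),\qquad y=\sqrt{w/S}.$$
The function $1-y^2+2y^2\ln y$ and its derivative vanish at $1$, and its second derivative is at most $4$ on $(0,1]$. It is therefore at most $2(1-y)^2$ on $[0,1]$. The regret is at most $2\delta^2$, and Lemma 4.1(i) applies. ∎

## B. Proofs of the Statements in Section 5

### B.1. Proof of Proposition 5.1

Let $\xi\in[0,1]^k$ be the background risks and $x_{ji}$, $i\in[Q]$, the probe risks of block $j$. For hazards $H\in\mathbb R_+^k$, define
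$$P_j(H)=e^{-(H_1+\dots+H_j)},\qquad L_j(H)=h\sum_{i=j}^kP_i(H),\qquad R(H)=\frac{\tau_1}T+h\sum_{j=1}^kP_j(H).$$
If the conditional probability of surviving time $\tau_j$ is $e^{-H_j}$ for each $j$, then $r_A/T=R(H)$. The function $R$ is convex, and $\partial_jR=-L_j\in[-1,0]$.

For $v\in[0,1]^k$, put
$$H_j(v,\xi)=-\ln\Big(1-\frac{\xi_j}{2k}\Big)+\frac{v_j^2}{2k},\qquad\Phi(v,\xi)=R(H(v,\xi))-\frac1k\sum_j\theta_j(1-v_j).$$
Here $v_j$ represents the unscreened fraction of the probes in block $j$. Let
$$\Phi^*(\xi)=\max_{v\in[1/5,1]^k}\Phi(v,\xi),\qquad D(v,\xi)=\Phi^*(\xi)-\Phi(v,\xi).$$
Since $\sum_jH_j(v,\xi)\le3/2$ and $e^{-3/2}>1/5$, at these hazards
$$1/5\le P_j\le1,\qquad\theta_j\le L_j\le5\theta_j\le1.\tag{5}$$

**Step 1: Reduction to $\Phi$.** Fix $\xi$, and let $v$ attain $\Phi^*(\xi)$. Screen probe $(j,i)$ when $x_{ji}>v_j$. Screened probes have risk above $\beta$, so they cause no events. Since $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$, the unscreened probes of block $j$ have expected total hazard at most $v_j^2/(2k)+1/(k^2Q)$. Jensen's inequality and $\partial_jR\in[-1,0]$ give
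$$\mathbb E[\kappa_{A^*}\mid\xi]\ge\Phi^*(\xi)-1/Q.\tag{6}$$

Now take any $K$-tier guideline. For each fixed $a\in[K]$, whether or not it is the assigned tier, define
$$Z_{aj}=\frac1Q\sum_i\big(1-\rho_{a,ji}(x_{ji})\big),\qquad Y_{aj}=\frac1Q\sum_ix_{ji}\big(1-\rho_{a,ji}(x_{ji})\big),\qquad v_{aj}=\mathbb EZ_{aj}.$$
The integral of $x$ over a subset of $[0,1]$ of measure $y$ is at least $y^2/2$. Averaging over $i$ and using convexity gives $\mathbb EY_{aj}\ge v_{aj}^2/2$.

Under the rules of tier $a$, the probes of block $j$ have total hazard at least $Y_{aj}/k$ and cost $\theta_j(1-Z_{aj})/k$. The action of tier $a$ therefore has
$$\kappa\le\Phi(v_a,\xi)+\frac1k\sum_j\big(|Y_{aj}-\mathbb EY_{aj}|+|Z_{aj}-\mathbb EZ_{aj}|\big).$$
Each $Y_{aj}$ and $Z_{aj}$ is an average of $Q$ independent variables in $[0,1]$. By Hoeffding's maximal inequality, the expected maximum over $a$ of each absolute deviation is at most $\sqrt{\ln(2K)/(2Q)}$. Combining this with (6), for any tier assignment,
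$$\text{regret}\ge\mathbb E\min_aD(v_a,\xi)-\frac1Q-\sqrt{\frac{2\ln(2K)}Q}.\tag{7}$$

**Step 2: Each tier suits only backgrounds near one point.** Fix $v$ and $\xi$, and write $H,P,L$ for the corresponding vectors. By (5), the point $\bar v_j=\theta_j/L_j$ lies in $[1/5,1]^k$. Convexity of $R$ gives
$$
\begin{aligned}
D(v,\xi)&\ge\Phi(\bar v,\xi)-\Phi(v,\xi)\ge\frac1k\sum_j\Big(L_j\frac{v_j^2-\bar v_j^2}2+\theta_j(\bar v_j-v_j)\Big)\\
&=\frac1{2k}\sum_jL_j(v_j-\bar v_j)^2\ge\frac1{2k}\sum_j\theta_j\Big(v_j-\frac{\theta_j}{L_j}\Big)^2.
\end{aligned}
$$
Let $H',P',L'$ correspond to the same $v$ and another background $\xi'$. Adding the two inequalities and using (5), with Euclidean norms,
$$D(v,\xi)+D(v,\xi')\ge\frac1{4k}\sum_j\frac{\theta_j^3(L_j-L_j')^2}{(L_jL_j')^2}\ge\frac{\|L-L'\|^2}{500k}.\tag{8}$$

The background can be recovered from $L$ by taking differences twice. With $L_{k+1}=0$ and $P_0=1$, we have $P_j=(L_j-L_{j+1})/h$ and $H_j=\ln P_{j-1}-\ln P_j$. Moreover $h\ge1/(4k)$, the logarithm is $5$-Lipschitz on $[1/5,1]$, and $\partial H_j/\partial\xi_j\ge1/(2k)$. Hence
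$$\|\xi-\xi'\|\le2k\|H-H'\|\le20k\|P-P'\|\le160k^2\|L-L'\|.$$
Let $\hat\xi(v)$ minimize the continuous function $D(v,\cdot)$ on $[0,1]^k$. Taking $\xi'=\hat\xi(v)$ in (8) gives
$$D(v,\xi)\ge\frac{\|\xi-\hat\xi(v)\|^2}{2.56\cdot10^7\,k^5}.\tag{9}$$

**Step 3: Quantization.** Let $\hat\xi$ be the point nearest to $\xi$ among $\hat\xi(v_1),\dots,\hat\xi(v_K)$. Write $\mathbb H$ for differential entropy. Since $\xi$ is uniform on the unit cube, and the Gaussian maximizes entropy for a given second moment,
$$0=\mathbb H(\xi)\le\ln K+\mathbb H(\xi-\hat\xi)\le\ln K+\frac k2\ln\frac{2\pi e\,\mathbb E\|\xi-\hat\xi\|^2}k.$$
Thus $\mathbb E\|\xi-\hat\xi\|^2\ge kK^{-2/k}/(2\pi e)$. The result follows from (7), (9) and $2\pi e\cdot2.56\cdot10^7<5\cdot10^8$. ∎

### B.2. A Prediction Lemma

The following standard fact is the augmented indexing bound.

**Lemma B.1.** *Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let the random variable $a$ take at most $2^{m/2}$ values. If each $\sigma_i$ is predicted from $a$ and $\sigma_1,\dots,\sigma_{i-1}$, then the expected number of errors is at least $m/10$.*

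*Proof.* Let $p_i$ be the error probabilities, $\bar p$ their mean, and $\mathsf h_2$ the binary entropy. The chain rule, Fano's inequality and concavity give, in bits,
$$\frac m2\ge I(\sigma;a)=\sum_iI(\sigma_i;a\mid\sigma_{<i})\ge\sum_i\big(1-\mathsf h_2(p_i)\big)\ge m\big(1-\mathsf h_2(\bar p)\big).$$
So $\mathsf h_2(\bar p)\ge1/2>\mathsf h_2(1/10)$, which forces $\bar p>1/10$. ∎

### B.3. Proof of Proposition 5.2

The probability of surviving the background on block $j$ is $P_j$. By telescoping,
$$L_j:=h\sum_{i=j}^kP_i=L_j^0+e_j.$$
Therefore
$$\sigma_{jl}(L_j-\theta_{jl})\ge\Delta\Big(3^{-l}-\sum_{l'>l}3^{-l'}\Big)\ge\frac{\Delta3^{-b}}2=2\eta.\tag{10}$$

The probe risks sum to at most $2\mu kb=\eta$. Any set of unscreened probes thus multiplies survival by a factor in $[1-\eta,1]$. The cost of probe $(j,l)$ equals $x_{jl}\theta_{jl}$. Hence, whatever is done with the other probes, activating $(j,l)$ changes $\kappa$ by $x_{jl}(L'-\theta_{jl})$ for some $L'\in[L_j-\eta,L_j]$. By (10), this change has sign $\sigma_{jl}$ and magnitude at least $\mu\eta/2$.

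Call the decision for $(j,l)$ an *error* if it activates the probe when $\sigma_{jl}=-1$, or fails to activate it when $\sigma_{jl}=1$. Correcting errors one at a time shows that the regret is at least $\mu\eta/2$ times their expected number.

(i) Order the signs lexicographically. The risk $x_{jl}$ depends only on signs preceding $\sigma_{jl}$, so the decision for $(j,l)$ is a function of the tier and those signs. By Lemma B.1, the regret is at least
$$\frac{\mu\eta}2\cdot\frac{kb}{10}=\frac{\eta^2}{40}.$$
Since $\eta\ge3^{-b}/(64k^2)$, this is at least $6\cdot10^{-6}k^{-4}9^{-b}$.

(ii) When $b=1$, both probe risks equal the constant $\mu$, so each tier activates a fixed set of probes. These sets form a chain. One of the two singletons is therefore never used, and an error occurs with probability at least $1/4$. The regret is at least $\mu\eta/8=\eta^2/32$. Since $\eta\ge1/768$, this exceeds $5\cdot10^{-8}$. ∎

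### B.4. Proof of Proposition 5.3

On block $j$, each earlier probe multiplies survival by $1-\mu$, whether or not it was screened. Later probes have no effect. Probe $j$ contributes the factor $1$ if screened and $1-\mu$ otherwise. Activating probe $j$ therefore changes $\kappa$ by exactly
$$h\mu(1-\mu)^{j-1}\Big(P_j-1+\frac j{2k}\Big)=\sigma_j\,\frac{h\mu(1-\mu)^{j-1}}{4k}.$$
Since $h\ge1/(4k)$ and $(1-\mu)^{j-1}\ge1/2$, the magnitude is at least $1/(64k^3)$.

The probe risks are constant, so the decisions depend only on the tier. Lemma B.1 gives at least $k/10$ errors in expectation, and the regret is at least $1/(640k^2)$. ∎

## C. Table of Notations

| Symbol | Description |
|---|---|
| $N,\ T,\ B,\ K$ | Number of diseases, horizon, budget, number of tiers |
| $s_n,\ u_n$ | Survival from disease $n$ without and with screening |
| $z_n$ | Fraction of $u_n$ that is due to screening |
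| $S_A,\ r_A,\ m_A$ | Survival curve, expected survival and cost under action $A$ |
| $\kappa_A,\ A^*$ | Normalized Lagrangian and its maximizer |
| $L_x,\ \tilde L$ | Residual life profile and a tier's reference profile |
| $V^*,\ V_K$ | Optimal unified value and optimal $K$-tier value |
| $\mathcal E,\ K^*$ | Worst-case normalized loss and required number of tiers |
| $\tau_j,\ h$ | Block endpoints and normalized block length |
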